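# Instance-Optimal Regret for Online Edge Service Hosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online service hosting with $K$ hosting levels, rent cost $c$, fetch cost $M$ and at most $\kappa$ requests per slot. Sri Prakash, Karamchandani and Moharir gave a policy whose regret is $\mathrm O(\sqrt T)$ for adversarial arrivals and bounded in $T$ for i.i.d. arrivals, but their bounds do not settle the dependence on the other parameters. We give one policy, which does not know the horizon, that is optimal in both settings. On every instance and at every horizon, its adversarial regret is at most 32 times the minimax regret of that instance, plus $\mathrm O(M+\kappa)$. We determine this minimax regret up to a factor $\mathrm O(\log\log K)$ and an additive $\mathrm O(M+\kappa)$, and up to an absolute constant for long horizons. For i.i.d. arrivals with gap $\Delta$ and $T\ge M/\Delta$, the regret of the same policy is $\mathrm O(\kappa^2\Delta^{-1}\log(2+M\Delta/\kappa^2))$. This bound is tight, and for every arrival law with a positive gap the policy attains the optimal coefficient of $\log M$.

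## 1. Introduction

A service provider can reduce latency by renting edge resources and placing part or all of its service on them. Hosting more costs more rent, and each increase in the hosted fraction requires a download from the cloud. The provider chooses the fraction in each slot before seeing that slot's requests.

Sri Prakash, Karamchandani and Moharir [1] studied the regret of this problem and proposed Wait then Follow the Perturbed Leader (W-FTPL). For adversarial arrivals they proved a lower bound $\Omega(\sqrt T)$ and an upper bound whose leading term in $K$ and $M$ is $K^2M\sqrt T$. For i.i.d. arrivals their bound scales as $(\log M)^{1+\delta}/\Delta_{\min}^2$, with no lower bound. Retuning their learning rate reduces the first bound to order $\sqrt M$ in the fetch cost, but makes the second at least linear in $M$. We show that no such trade-off is needed.

### 1.1. Our Contributions

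We propose a policy called Test with Fallback (TWF).

For adversarial arrivals, TWF is within an absolute constant factor of the minimax regret of the given instance, up to an additive $\mathrm O(M+\kappa)$. We bound the minimax regret from both sides by explicit quantities. It is always $\mathrm O(\sqrt{c(M+\kappa)T}+M+\kappa)$, whatever $K$ is, and it can be much smaller. For a quadratic service cost, the coefficient of $\sqrt T$ decreases as $1/K$.

For stochastic arrivals, TWF has regret of order $\log(2+M\Delta_{\min})/\Delta_{\min}$ for fixed $\kappa$. We prove a matching lower bound and find the exact coefficient of $\log M$.

Two limitations remain. The constant-factor version of TWF calls known-horizon minimax policies, and we do not claim that it is efficient. A fully explicit version has the same stochastic guarantees and loses a factor $\mathrm O(\log\log K)$ in the adversarial guarantee. The same factor separates our two explicit bounds on the minimax regret.

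### 1.2. Related work

Partial hosting was studied through the competitive ratio in [2], and W-FTPL was applied to caching in [3]. General results for experts with switching costs give regret of order $\sqrt{MT\log K}$, which is tight over arbitrary losses [4, 5, 6]. Gradient methods give $\sqrt T$ regret for convex losses with movement costs [7]. For strongly convex losses, Li and Zhang [8] obtain order $M\log T$. These rates are worst cases over classes of losses, whereas ours concern each hosting instance. Our adversarial lower bound localizes the construction of [8], which combines constant blocks with a uniform prior.

Without fetch costs, hosting is a form of forecasting with a proper loss. There, one forecaster can adapt to the curvature of the loss [9, 10] and be near-optimal for each loss [11]. This is the closest precedent for Theorem 1(a)–(c). In our problem the fetch cost changes the scale at which curvature matters, and it does so differently at each level.

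Our policy uses several known ideas. The decomposition into two-level problems appears in multislope ski rental [12] and for proper losses [9]. Randomized rounding on a line is used in [13]. Leaving an optimistic policy once a budget is spent is the idea behind [14, 15], and [16] uses the number of switches as the trigger in bandits. Our test is a mixture test in the style of Robbins [17]. The divergence in Theorem 2(c) is that of Honda and Takemura [18], and its role in optimal sequential testing is known [19, 20]. We prove the forms of these facts that we use.

## 2. System Setup

We use the model of [1]. The hosting levels are $0=\alpha_1<\dots<\alpha_K=1$. The service cost $g$ is strictly decreasing, with $g(0)=1$ and $g(1)=0$. We assume $0<c\le\kappa$ and $M>0$.

In slot $t$ a policy selects a level $\rho_t$, with $\rho_0=0$. Then $r_t\in\{0,\dots,\kappa\}$ requests arrive, and the policy pays
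$$c\rho_t+g(\rho_t)r_t+M(\rho_t-\rho_{t-1})^+.$$
Let $R_t=r_1+\dots+r_t$, and let $\mathcal C^{\mathcal P}(T,r)$ be the total cost of policy $\mathcal P$ over $T$ slots.

*Performance metrics.* For an oblivious adversary, and for i.i.d. arrivals with law $\nu$ and mean $\mu$, the regrets are
$$\mathcal R_A^{\mathcal P}(T)=\sup_r\Big(\mathbb E\,\mathcal C^{\mathcal P}(T,r)-\min_i\{c\alpha_iT+g(\alpha_i)R_T+M\alpha_i\}\Big),$$
$$\mathcal R_S^{\mathcal P}(T)=\mathbb E\,\mathcal C^{\mathcal P}(T,r)-\min_i\{\mu_iT+M\alpha_i\},\qquad \mu_i=c\alpha_i+g(\alpha_i)\mu .$$
The minimax regret is $\mathcal R_A^\star(T)=\inf_{\mathcal P}\mathcal R_A^{\mathcal P}(T)$, where $\mathcal P$ may be randomized and may know $T$. A policy that does not use $T$ is *horizon-free*.

Let $i^\star$ minimize $\mu_i$, and let $\Delta_{\min}=\min_{i\ne i^\star}(\mu_i-\mu_{i^\star})$. If $\Delta_{\min}>0$ and $T\ge M/\Delta_{\min}$, the stochastic benchmark is level $i^\star$. From then on the regret of a horizon-free policy is nondecreasing in $T$. We write $\mathcal R_S^{\mathcal P}(\infty)$ for its limit.

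*Layers.* Let $0=a_0<\dots<a_J=1$ be the vertices of the lower convex envelope of the points $(\alpha_i,g(\alpha_i))$. Layer $j$ is the part of the service between $a_{j-1}$ and $a_j$. Define
$$d_j=a_j-a_{j-1},\qquad w_j=g(a_{j-1})-g(a_j),\qquad \theta_j=\frac{c\,d_j}{\kappa w_j},\qquad m_j=\frac{M\theta_j}{c}.$$
The *thresholds* $\theta_j$ are strictly increasing, and
$$\sum_jw_j=1,\qquad \sum_jw_j\theta_j=c/\kappa,\qquad \kappa\sum_jw_jm_j=M.\tag{1}$$

A *layer policy* chooses $p_t^j\in[0,1]$ as a deterministic function of $r_1,\dots,r_{t-1}$, with $p_0^j=0$. Put $x_t^j=r_t/\kappa-\theta_j$ and $S_t^j=\sum_{i\le t}x_i^j$. The *gain* of layer $j$ is
$$G_j(T)=\sum_{t\le T}\big(p_t^jx_t^j-m_j(p_t^j-p_{t-1}^j)^+\big).$$

**Lemma 1.**

(a) Every layer policy can be implemented by a hosting policy whose expected cost is at most $R_T-\kappa\sum_jw_jG_j(T)$, for all $r$ and $T$.

(b) For every hosting policy there is a layer policy for which the reverse inequality holds.

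(c) For all $R\ge0$,
$$\min_i\{c\alpha_iT+g(\alpha_i)R+M\alpha_i\}=R-\kappa\sum_jw_j(R/\kappa-\theta_jT-m_j)^+.$$

The proof is in the Appendix. By Lemma 1 it suffices to study layer policies, whose regret on a sequence $r$ is
$$\kappa\sum_jw_j\big[(S_T^j-m_j)^+-G_j(T)\big].\tag{2}$$
A layer with $\theta_j\ge1$ has $G_j\le0$ and $S_T^j\le0$, so we never host it and omit it from now on. We assume that some layer remains, since otherwise never hosting has zero regret.

*Notations.* Let
$$\lambda_j=1+m_j,\qquad s_j=\theta_j(1-\theta_j),\qquad v_j=\lambda_js_j.$$
By (1), $\kappa\sum_jw_j\lambda_j\le M+\kappa$. For stochastic arrivals, let
$$\bar\mu=\mu/\kappa,\qquad \delta_j=|\bar\mu-\theta_j|,\qquad H_j=1+s_j/\delta_j,\qquad p_j^\star=\mathbf 1\{\theta_j<\bar\mu\}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We drop the index $j$ when the layer is fixed.

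## 3. Policies

TWF combines a policy for stochastic arrivals with a fallback for adversarial arrivals.

*Layered Test (LT).* Each layer waits for evidence that the arrival rate exceeds its threshold. Define
$$\Lambda_t=\int_{1/(4\lambda)}^{1/\theta}\ \prod_{i\le t}(1+\eta x_i)\,\frac{d\eta}{\eta^2},\qquad N=\inf\{t\ge1:\Lambda_t\ge8\lambda\ \text{ or }\ S_t\ge\lambda\}.$$
The layer's state is $q_t=0$ for $t\le N$. For $t>N$,
$$q_t=\begin{cases}1&\text{if }S_{t-1}\ge0,\\0&\text{if }S_{t-1}\le-\lambda,\\q_{t-1}&\text{otherwise.}\end{cases}$$
Since $\Lambda_0<4\lambda$ and $\prod_{i\le t}(1+\eta x_i)\le e^{\eta S_t}$, we have $S_N>0$ and hence $q_{N+1}=1$. Let $F_t^j$ count the fetches of layer $j$ under LT in slots $1,\dots,t$, and put
$$Y_t=\kappa\sum_jw_j\lambda_jF_t^j .$$
This quantity is nondecreasing and is known at the start of slot $t$.

*Layered FTPL (L-FTPL).* For each layer, let $n_0$ be the least power of two that is at least $2^{10}\lambda/s$, and let $W_n=\sqrt{vn}$. The initial frame consists of slots $1,\dots,n_0$ and has width $W_{n_0}$. For $n=n_0,2n_0,4n_0,\dots$, frame $n$ consists of slots $n+1,\dots,2n$ and has width $W_n$. In a frame of width $W$, set
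$$p_t=f(S_{t-1}/W),\qquad f(y)=\min\{1,(1+y)^+/2\}.$$
This is the probability of hosting under FTPL with noise uniform on $[-W,W]$.

*Test with Fallback (TWF).* A *fallback* consists of layer policies $\mathcal F_T$, $T\ge1$, and a nondecreasing unbounded function $B$ such that
$$\mathcal R_A^{\mathcal F_T}(t)\le B(T)\quad\text{for all }t\le T.$$
For $k\ge0$ let $\beta_k=2^{k+1}(M+\kappa)$. Phase $k$ is the set of slots $t$ for which $k$ is the least index with $B(t)\le\beta_k$. Each nonempty phase is a finite interval, whose last slot we call $T_k$.

> **Algorithm 1 (TWF).** Simulate LT on all arrivals. In slot $t$ of phase $k$:
> 1. If $Y_t\le\beta_k$, copy the decision of LT.
> 2. Otherwise, follow a fresh copy of $\mathcal F_{T_k}$, started in the first slot of this phase in which $Y_t>\beta_k$.
> 3. Convert the layer decisions into a hosting level by Lemma 1(a).

TWF is horizon-free, because the phases depend only on the instance and the fallback.

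## 4. Main Results and Discussion

### 4.1. Adversarial Arrivals

After $n$ slots, layer $j$ is hard to decide when the normalized empirical rate is within about $\sqrt{v_j/n}$ of $\theta_j$. The following quantity measures the layers that can be hard at the same time:
$$\mathcal J(n,u)=\Big\{j:\ n\ge2^{10}\lambda_j/s_j,\ \ |\theta_j-u|\le2\sqrt{v_j/n}\Big\},$$
$$A(n)=\kappa\max_{u\in[0,1]}\sum_{j\in\mathcal J(n,u)}w_j\sqrt{v_jn}.$$
With $n$ ranging over the powers of two that are at most $T$, put
$$\underline\Gamma(T)=\max_nA(n)\log(eT/n),\qquad \overline\Gamma(T)=\sum_nA(n).$$

**Theorem 1 (Adversarial Arrivals).** The following hold for every instance and every $T\ge1$.

(a) $\mathcal R_A^\star(T)+M\gtrsim\underline\Gamma(T)$.

(b) $\mathcal R_A^{\text{L-FTPL}}(T)\le3\overline\Gamma(T)+110(M+\kappa)$.

(c) $\overline\Gamma(T)\le5\sqrt{c(M+\kappa)T}$ and $\overline\Gamma(T)\lesssim\underline\Gamma(T)\log\log(4K)$.

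(d) With any fallback, $\mathcal R_A^{\text{TWF}}(T)\le32\max\{B(T),M+\kappa\}$. There is a fallback for which, at all horizons,
$$\mathcal R_A^{\text{TWF}}(T)\le32\big(\mathcal R_A^\star(T)+2M+\kappa\big).$$

The explicit version of TWF uses L-FTPL as its fallback, with $B(T)$ equal to the bound in (b). Its regret is $\lesssim(\mathcal R_A^\star(T)+M+\kappa)\log\log(4K)$. Both versions have regret $\lesssim\sqrt{c(M+\kappa)T}+M+\kappa$.

**Corollary 1.** In each case below, the minimax regret and the regret of both versions of TWF have the stated order, up to absolute constants.

(a) For any instance and all sufficiently large $T$, the order is $\kappa\max_jw_j\sqrt{v_jT}$. For $K=2$ this equals $\sqrt{c(1-c/\kappa)(M+\kappa)T}$.

(b) Let $c=\kappa/2$, $g(\alpha)=(1-\alpha)^2$ and $\alpha_i=(i-1)/(K-1)$. If $T/(1+M/\kappa)$ exceeds an absolute constant, the order is
$$\frac{\sqrt{\kappa(M+\kappa)T}}{K}+(M+\kappa)\log\frac{T}{1+M/\kappa}.$$

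Over long horizons, then, the hardest single layer determines the regret. In case (b), adding levels lowers the regret until it is logarithmic in $T$.

### 4.2. Stochastic Arrivals

For a layer with $\theta_j<\bar\mu$, define
$$D_j(\nu)=\max_{0\le\eta\le1/\theta_j}\mathbb E_\nu\log(1+\eta x_1^j),\qquad C(\nu)=\kappa\sum_{j:\,\theta_j<\bar\mu}\frac{w_j\delta_j}{D_j(\nu)}.$$
Neither quantity depends on $M$.

**Theorem 2 (Stochastic Arrivals).** Consider arrival laws with $\Delta_{\min}>0$, and let TWF use any fallback.

(a) For $T\ge M/\Delta_{\min}$,
$$\mathcal R_S^{\text{TWF}}(T)\lesssim\kappa\sum_jw_jH_j\Big(1+p_j^\star\log\Big(2+\frac{\lambda_j}{H_j}\Big)\Big)\lesssim\frac{\kappa^2}{\Delta_{\min}}\log\Big(2+\frac{M\Delta_{\min}}{\kappa^2}\Big).$$
For smaller $T$, the same bounds hold with $M$ added.

(b) Fix a layer $j$ and $0<\delta\le s_j/2$ such that neither $\theta_j+\delta$ nor $\theta_j-\delta$ is a threshold. Put $H=1+s_j/\delta$. For every horizon-free $\mathcal P$, one of the two laws on $\{0,\kappa\}$ with means $\kappa(\theta_j\pm\delta)$ gives
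$$\mathcal R_S^{\mathcal P}(\infty)\gtrsim\kappa w_jH\log(2+\lambda_j/H).$$

(c) Fix all parameters except $M$. For every $\nu$,
$$\lim_{M\to\infty}\frac{\mathcal R_S^{\text{TWF}}(\infty)}{\log M}=C(\nu).$$
Conversely, suppose horizon-free policies $\mathcal P_M$ have $\mathcal R_S^{\mathcal P_M}(\infty)=\mathrm O(M^a)$ for every law and every $a>0$. Then $\liminf_{M}\mathcal R_S^{\mathcal P_M}(\infty)/\log M\ge C(\nu)$ for every $\nu$.

With $K=2$ and $c=\kappa/2$, part (b) shows that the last bound in (a) is tight. For $K=2$, $\kappa=1$ and Bernoulli arrivals with $\mu>c$, the optimal coefficient is $(\mu-c)/\mathrm{KL}(\mathrm{Ber}(\mu)\|\mathrm{Ber}(c))$. When the best level is zero, the regret of TWF stays bounded as $M$ grows.

**Remark 1.** A policy with the guarantee of Theorem 2 needs both the additive $M$ in Theorem 1(d) and a lower limit on $T$ in Theorem 2(a). Take $K=2$, $c<\kappa$, $r_t\equiv\kappa$ and $T_0=\lfloor M/(2(\kappa-c))\rfloor$. If a horizon-free policy fetches by slot $T_0$ with probability $a$, then
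$$\mathcal R_S(T_0)\ge aM/2,\qquad \mathcal R_S(\infty)\ge(1-a)(M/2-\kappa).$$
So $\mathcal R_S(\infty)=o(M)$ forces regret of order $M$ at $T_0$, although $\mathcal R_A^\star(T_0)=0$. For the same reason, the polylogarithmic bound in [1, Theorem 2(c)] should be read as a statement about long horizons.

## 5. Proof of theorems

### 5.1. Proof of Theorem 1(a)

Fix a layer policy. We may let $y_t=r_t/\kappa$ take any value in $[0,1]$. To see this, round each $y_t$ independently to $\{0,1\}$ with mean $y_t$, run the policy on the rounded sequence, and average its decisions. By Jensen's inequality, the regret (2) of the averaged policy on $y$ is at most the expected regret of the original policy on the rounded sequence.

If $\underline\Gamma(T)=0$, the claim follows from the all-zero sequence. Otherwise fix a power of two $n\le T$ with $A(n)>0$, and a maximizer $u$ in its definition. Put
$$s=u(1-u),\qquad \lambda=1+Mu/c,\qquad v=\lambda s,\qquad \epsilon=\sqrt{v/n}.$$
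For $j\in\mathcal J(n,u)$ we have $\sqrt{v_j/n}\le s_j/32$, so $|\theta_j-u|\le s_j/16$. Therefore $s/s_j$ and $\lambda/\lambda_j$ lie in $[15/16,17/16]$. It follows that
$$v_j\asymp v,\qquad |\theta_j-u|\le3\epsilon,\qquad \epsilon\le s/28.\tag{3}$$

*The arrivals.* Draw $z$ uniformly from $[u-4\epsilon,u+4\epsilon]$. Split the slots into blocks of length $\ell=1+\lfloor Mu/(4c)\rfloor$, the last possibly shorter. Note that $\ell\ge\lambda/5$. Given $z$, the blocks receive independent values in $\{u/2,1\}$ with mean $z$, and $y_t$ is the value of the block containing $t$.

By (3), every $z'$ in the prior's support has $(z'-u/2)(1-z')\ge s/4$. Bounding KL divergence by $\chi^2$ divergence, the block laws with means $z$ and $z'$ satisfy
$$\mathrm{KL}\le\frac{(z-z')^2}{(z'-u/2)(1-z')}\le\frac{4(z-z')^2}{s}.\tag{4}$$

*Layers with $\theta_j\le u/2$.* Here $x_t^j\ge0$, so $G_j\le S_T^j$. The bracket in (2) is at least $-m_j$.

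*Layers with $\theta_j>u/2$.* Here $m_j\ge2(\ell-1)$. Let $\ell_b$ be the length of block $b$, and let $\hat p_b$ be the layer's state in its first slot. Replacing $p_t$ by $\hat p_b$ throughout each block changes $\sum_tp_tx_t$ by at most $\ell-1$ times the total variation of $p$. Since $p_0=0$, that variation is at most $2\sum_t(p_t-p_{t-1})^+$. The fetch cost therefore covers the change, and
$$\mathbb EG_j\le\sum_b\ell_b\,\mathbb E[\hat p_b(z-\theta_j)].$$
Also $\mathbb E(S_T^j-m_j)^+\ge T\,\mathbb E(z-\theta_j)^+-m_j$. The expected bracket in (2) is thus at least
$$\sum_b\ell_b\,\mathbb E\big[(z-\theta_j)^+-\hat p_b(z-\theta_j)\big]-m_j,\tag{5}$$
and every expectation in (5) is nonnegative.

Now let $j\in\mathcal J(n,u)$, which implies $\theta_j>u/2$. Put $\epsilon_b=\min\{\epsilon,\sqrt{s/(32b)}\}$. For $0\le a\le\epsilon_b$, both $\theta_j\pm a$ lie in the prior's support. By (4) and Pinsker's inequality, the corresponding laws of the first $b-1$ blocks are within total variation $1/2$. Hence
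$$\mathbb E[1-\hat p_b\mid z=\theta_j+a]+\mathbb E[\hat p_b\mid z=\theta_j-a]\ge\tfrac12 .$$
The $b$-th expectation in (5) is therefore at least
$$\frac1{8\epsilon}\int_0^{\epsilon_b}\frac a2\,da=\frac{\epsilon_b^2}{32\epsilon}.$$

We have $\epsilon_1=\epsilon$. If slot $t$ lies in block $b\ge2$, then $b\le2t/\ell\le10t/\lambda$. In both cases $\epsilon_b^2\ge v/(320\max\{n,t\})$. So the sum in (5) is
$$\gtrsim\frac v\epsilon\sum_{t\le T}\frac1{\max\{n,t\}}\gtrsim\sqrt{v_jn}\,\log(eT/n).$$
Multiply by $\kappa w_j$, sum over all layers, and use $\kappa\sum_jw_jm_j\le M$. Maximizing over $n$ proves (a). ∎

### 5.2. Proof of Theorem 1(b)

Fix a layer, and cut the last frame at $T$. Consider a frame of width $W$ that starts after slot $n$, with $n=0$ for the initial frame. Write $I_i=\mathbf 1\{|S_i|<2W\}$. The *step* in slot $t$ is $f(S_t/W)-f(S_{t-1}/W)$.

Let $\Phi(y)=\int_{-\infty}^yf(a/W)\,da$. Then $0\le\Phi(y)-y^+\le W/4$, and the difference vanishes for $|y|\ge W$. Since $f$ is monotone and $|x_t|\le1$, the quantity $\Phi(S_t)-\Phi(S_{t-1})-p_tx_t$ is at most the absolute value of the step. Summing over the frame gives
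$$\sum_t(S_t^+-S_{t-1}^+-p_tx_t)\le\frac W4I_n+\sum_t|\text{step in slot }t|.\tag{6}$$

Start from $0$ and list, frame by frame, the values $f(S_i/W)$, with $i$ running from $n$ to the frame's last slot. Let $V$ be the total variation of this list. The list contains $p_0,\dots,p_T$ as a subsequence, so (6) gives
$$S_T^+-G(T)\le\sum_{\text{frames}}\frac W4I_n+\lambda V.$$

The increments of the list are steps and jumps at the starts of frames. Widths are nondecreasing, so each jump is at most $I_n$. The step in slot $t$ vanishes unless $I_{t-1}=1$. If $\theta\le1/2$, each downward step is at most $\theta/(2W)\le s/W$. If $\theta>1/2$, each upward step is at most $(1-\theta)/(2W)\le s/W$. A sequence in $[0,1]$ has total variation at most $1$ plus twice its variation in either one direction. Therefore
$$S_T^+-G(T)\le\lambda+\sum_{\text{frames}}\Big[\Big(\frac W4+2\lambda\Big)I_n+\frac{2\lambda s}{W}\sum_tI_{t-1}\Big].$$

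We have $\lambda\le W_n/32$, $\lambda s/W_n=W_n/n$ and $W_{n_0}<46\lambda$. The first term and the initial frame thus contribute at most $110\lambda$. Each later frame $n$ contributes at most
$$\frac5{16}W_nI_n+\frac{2W_n}{n}\sum_{i=n}^{\min\{2n,T\}-1}I_i .$$
If $i\ge n$ and $I_i=1$, then $j\in\mathcal J(n,R_i/(\kappa i))$. After weighting by $\kappa w_j$ and summing over layers, frame $n$ contributes at most $3A(n)$. Now apply (2). ∎

### 5.3. Proof of Theorem 1(c)

We have $\sqrt{v_j}\le\sqrt{\theta_j}+\theta_j\sqrt{M/c}$. By (1) and Jensen's inequality,
$$A(n)\le(\sqrt{c\kappa}+\sqrt{cM})\sqrt n .$$
Summing over powers of two gives the first claim.

Let $n'$ be the largest power of two that is at most $T$, and let $n=2^{-k}n'$. By definition, $A(n)\le\underline\Gamma(T)/(1+k\log2)$. Every $j\in\mathcal J(n,u)$ also belongs to $\mathcal J(n',\theta_j)$, so
$$A(n)\le K2^{-k/2}A(n')\le K2^{-k/2}\,\underline\Gamma(T).$$
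Use the first estimate for $k\le2\log_2K$ and the second for larger $k$. The sum is $\lesssim\underline\Gamma(T)\log\log(4K)$. ∎

### 5.4. Proof of Theorem 1(d)

Let $\Psi_t=\kappa\sum_jw_j(S_t^j)^+$. By (2), the regret is at most the sum over slots of $\Psi_t-\Psi_{t-1}$ minus the weighted gain in slot $t$. Phase $k$ consists of an LT segment followed by a fallback segment, either of which may be empty.

*The LT segment.* Let $t'$ be its last slot up to $T$, and fix a layer. The segment splits into at most $2F_{t'}+1$ stretches on which $q$ is constant.

- If $q_t=0$, then $S_{t-1}<\lambda$. Over such a stretch, $\sum_t(S_t^+-S_{t-1}^+-q_tx_t)$ is the change in $S^+$, which is at most $\lambda+1\le2\lambda$.
- If $q_t=1$, then $S_{t-1}>-\lambda$. Over such a stretch, the sum is the change in $(-S)^+$, which is also at most $2\lambda$.

Including its fetches, the layer contributes at most $2\lambda+5\lambda F_{t'}$. Since $Y_{t'}\le\beta_k$, all layers together contribute at most $2(M+\kappa)+5\beta_k$. Entering the segment from a state other than that of LT costs at most $M$ more.

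*The fallback segment.* Since $(a+b)^+\le a^++b^+$, the change in $\Psi$ is at most the value of $\Psi$ computed from this segment alone. That value exceeds the segment's benchmark gain by at most $M$. Starting from a nonempty state can only reduce the fresh copy's fetch cost. The segment therefore contributes at most $B(T_k)+M\le\beta_k+M$.

In total, phase $k$ contributes at most $8\beta_k$. If $T$ lies in phase $k$, the regret is at most $16\beta_k$. Either $k=0$ or $\beta_k<2B(T)$, which proves the first claim.

For the second claim, we show that every policy satisfies
$$\mathcal R_A(t)\le\mathcal R_A(T)+M\qquad(t\le T).\tag{7}$$
Extend a sequence $r_1,\dots,r_t$ by i.i.d. arrivals in $\{0,\kappa\}$ with mean $R_t/t$. Let $\phi=\min_i\{c\alpha_i+g(\alpha_i)R_t/t\}$. Each added slot costs at least $\phi$ in expectation. The benchmark cost is at least $t\phi$ at time $t$, and at most $T\phi+M$ in expectation at time $T$. This gives (7).

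Choose $\mathcal F_T$ with $\mathcal R_A^{\mathcal F_T}(T)\le\mathcal R_A^\star(T)+\kappa$, and let
$$B(T)=\max_{t\le T}\mathcal R_A^\star(t)+M+\kappa.$$
This function is unbounded by part (a). By (7), these choices form a fallback and $B(T)\le\mathcal R_A^\star(T)+2M+\kappa$. ∎

### 5.5. Proof of Corollary 1

(a) For large $n$, each $\mathcal J(n,u)$ contains at most one layer, and $j\in\mathcal J(n,\theta_j)$ for every $j$. Hence $A(n)=\kappa\max_jw_j\sqrt{v_jn}$. Apply Theorem 1.

(b) Put $h=1/(K-1)$, $b_j=(j-\frac12)h$ and $\bar\lambda=1+M/\kappa$. Then $w_j=2h(1-b_j)$ and $\theta_j=1/(4(1-b_j))$. The layers with $\theta_j<1$ have $w_j\asymp h$ and $\lambda_j\asymp\bar\lambda$, and their thresholds are between $h/4$ and $4h$ apart. The layers with $b_j\le1/2$ number $\asymp1/h$ and have $s_j\asymp1$.

Counting thresholds in a window of radius $\asymp\sqrt{\bar\lambda/n}$ gives
$$A(n)\lesssim\kappa\big(h\sqrt{\bar\lambda n}+\bar\lambda\big).$$
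The reverse inequality holds, with $u=\theta_1$, once $n/\bar\lambda$ exceeds an absolute constant. Also $A(n)=0$ for $n<\bar\lambda$. Both $\underline\Gamma$ and $\overline\Gamma$ therefore have the stated order. The logarithmic term absorbs the additive terms in Theorem 1. ∎

### 5.6. Proof of Theorem 2(a)

Since $\Delta_{\min}>0$, every $\delta_j$ is positive. For a layer policy, define the nonnegative excess cost
$$\chi_t=\kappa\sum_jw_j\big(\delta_j|p_t^j-p_j^\star|+m_j(p_t^j-p_{t-1}^j)^+\big).$$
By Lemma 1(c), for $T\ge M/\Delta_{\min}$,
$$\mathcal R_S(T)=\sum_{t\le T}\mathbb E\chi_t-\kappa\sum_jw_jm_jp_j^\star\ \le\ \kappa\sum_jw_j\varrho_j,\tag{8}$$
with equality in the limit $T\to\infty$. Here
$$\varrho_j=\delta_j\sum_{t\ge1}\mathbb E|p_t^j-p_j^\star|+m_j\,\mathbb E\sum_{t\ge1}(p_t^j-p_{t-1}^j)^+-m_jp_j^\star .$$
For smaller $T$, the benchmark differs from that of level $i^\star$ by at most $M$.

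Fix a layer. Let $Z_t=S_t$ if $p^\star=1$ and $Z_t=-S_t$ otherwise, so that $Z$ has drift $\delta$.

**Lemma 2.** We have $\mathbb Ex_1^2\le\delta H$. For $a\ge0$,
$$\mathbb P\big(\inf_tZ_t\le-a\big)\le e^{-a/H},\qquad \delta\sum_{t\ge0}\mathbb P(Z_t\le t\delta/4)\le9H.$$

*Proof.* Since $(r_1/\kappa)^2\le r_1/\kappa$,
$$\mathbb Ex_1^2\le s+(1-2\theta)(\bar\mu-\theta)\le s+\delta=\delta H.$$
The inequality $e^y\le1+y+y^2$ for $|y|\le1$ then gives
$$\mathbb Ee^{-\eta Z_1}\le e^{-\eta\delta(1-\eta H)}\qquad(0\le\eta\le1).$$
With $\eta=1/H$, the process $e^{-Z_t/H}$ is a supermartingale, and Ville's maximal inequality gives the first bound. With $\eta=1/(2H)$, Markov's inequality gives $\mathbb P(Z_t\le t\delta/4)\le e^{-t\delta/(8H)}$. Summing over $t$ gives the second bound. ∎

**Lemma 3.** If $p^\star=0$, then $\mathbb P(N<\infty)\le4H/\lambda$.

*Proof.* We may assume $H\le\lambda$. Let $\xi=\sup_{t\ge0}e^{S_t/H}\ge1$. By Lemma 2, $\mathbb P(\xi\ge y)\le1/y$. In particular, $S$ reaches $\lambda$ with probability at most $H/\lambda$.

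Split the integral $\Lambda_t$ at $\eta=1/(2H)$. The upper part is a nonnegative supermartingale that starts below $2H$. It reaches $2\lambda$ with probability at most $H/\lambda$.

For $\eta\le1/(2H)$, convexity gives
$$\prod_{i\le t}(1+\eta x_i)\le(\sqrt\xi)^{2\eta H}\le1+2\eta H\sqrt\xi .$$
The lower part is therefore at most $4\lambda+2H\sqrt\xi\log(2\lambda/H)$. It reaches $6\lambda$ with probability at most
$$(H/\lambda)^2\log^2(2\lambda/H)\le2H/\lambda.$$
If none of these three events occurs, then $N=\infty$. ∎

**Lemma 4.** Let $p^\star=1$, $0<\epsilon\le1/2$ and $\eta\le1/\theta$. Suppose $(1-\epsilon)\eta\ge1/(4\lambda)$ and $\mathbb E\log(1+\eta x_1)>0$. Then
$$\mathbb EN\le\frac{(1-\epsilon)^{-1}\log(8\lambda\eta/\epsilon)+\log(1+\eta)}{\mathbb E\log(1+\eta x_1)}.\tag{9}$$
Moreover, whenever $p^\star=1$, we have $\delta\,\mathbb EN\lesssim H\log(2+\lambda/H)$.

*Proof.* Let $L_t=\sum_{i\le t}\log(1+\eta x_i)$. For $\eta'\in[(1-\epsilon)\eta,\eta]$, concavity gives $\log(1+\eta'x)\ge(\eta'/\eta)\log(1+\eta x)$. Thus, when $L_t\ge0$,
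$$\Lambda_t\ge(\epsilon/\eta)\,e^{(1-\epsilon)L_t}.$$
So $N$ is at most the first time $L_t$ reaches the positive level $(1-\epsilon)^{-1}\log(8\lambda\eta/\epsilon)$. The increments of $L$ are at most $\log(1+\eta)$, and Wald's identity gives (9).

If $H\le\lambda$, take $\epsilon=1/2$ and $\eta=1/(2H)$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the denominator in (9) is at least $\delta/(4H)$. Hence $\delta\,\mathbb EN\le8H\log(8\lambda/H)+2H$.

If $H>\lambda$, Wald's identity for the first time $S_t\ge\lambda$ gives $\delta\,\mathbb EN\le\lambda+1\le2H$. ∎

**Lemma 5.** Under LT, $\mathbb E(F_\infty-1)^+\le H/\lambda$ and $\varrho\le p^\star\delta\,\mathbb EN+34H$, where the first term is zero if $p^\star=0$.

*Proof.* Between consecutive fetches, $S$ falls from at least $0$ to at most $-\lambda$ and then returns to at least $0$. One of these two passages is a fall of $Z$ by at least $\lambda$, starting at a stopping time. By Lemma 2, each fetch is followed by another with conditional probability at most $e^{-\lambda/H}$. Thus
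$$\mathbb E(F_\infty-1)^+\le\frac1{e^{\lambda/H}-1}\le\frac H\lambda .$$

Suppose $p^\star=1$. Then $q_t=0$ requires $t\le N$ or $Z_{t-1}<0$. By Lemma 2, $\varrho\le\delta\,\mathbb EN+9H+H$.

Suppose $p^\star=0$. Then $q_t=1$ requires $N<\infty$ and $Z_{t-1}<\lambda$. There are at most $5\lambda/\delta$ slots with $t-1<4\lambda/\delta$, and by Lemma 3 they contribute at most $20H$ to $\varrho$. By Lemma 2, the other slots contribute at most $9H$. Finally, $m\,\mathbb EF_\infty\le5H$. ∎

*Proof of Theorem 2(a).* We first bound the extra cost of the fallback. Suppose it starts in phase $k$, which requires $Y_\infty>\beta_k$. Its starting slot is determined by earlier arrivals. Conditionally on those, the fresh copy runs for a fixed number $n\le T_k$ of slots on i.i.d. arrivals.

By Jensen's inequality, $n(\bar\mu-\theta_j)^+\le\mathbb E(S_n^j)^+$. So by (2), the expected sum of the fresh copy's excess costs is at most $\beta_k+M$. Returning to LT afterwards costs at most $M$. Since excess costs are nonnegative and $2M\le\beta_k$,
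$$\sum_t\mathbb E\chi_t^{\text{TWF}}\le\sum_t\mathbb E\chi_t^{\text{LT}}+2\sum_k\beta_k\,\mathbb P(Y_\infty>\beta_k).$$

Let $Y'=\kappa\sum_jw_j\lambda_j(F_\infty^j-1)^+$. Then $Y_\infty\le\beta_0/2+Y'$, and hence
$$\sum_k\beta_k\mathbf 1\{Y_\infty>\beta_k\}\le2Y_\infty\mathbf 1\{Y_\infty>\beta_0\}\le4Y'.$$
Lemma 5 gives $\mathbb EY'\le\kappa\sum_jw_jH_j$. Combining this with (8) and Lemma 5,
$$\mathcal R_S^{\text{TWF}}(\infty)\le\kappa\sum_{j:\,\theta_j<\bar\mu}w_j\delta_j\,\mathbb EN_j+42\kappa\sum_jw_jH_j.\tag{10}$$
Lemma 4 now gives the first bound in (a).

For the second bound, note that the optimal level is a vertex of the envelope. A neighbouring vertex has gap $\kappa w_j\delta_j$, where $j$ is the layer between the two, and layers further away on that side have larger $\delta_j$. Thus $\delta_j\ge\Delta_{\min}/\kappa$ for all $j$. Also $\Delta_{\min}\le\kappa$, because $\mu_1,\mu_K\le\kappa$. Hence $H_j\le2\kappa/\Delta_{\min}$.

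The function $H\log(2+\lambda/H)$ is increasing in $H$, and is increasing and concave in $\lambda$. Jensen's inequality and (1) complete the proof. ∎

### 5.7. Proof of Theorem 2(b)

**Lemma 6.** Fix a horizon-free layer policy and a layer. Let $\nu$ and $\nu'$ have means $\kappa(\theta+\delta)$ and $\kappa(\theta-\delta')$, with $\delta,\delta'>0$ and $\mathrm{KL}(\nu\|\nu')<\infty$. Then
$$\varrho(\nu)\ge\delta\sum_t\mathbb E_\nu(1-p_t),\qquad \varrho(\nu')\ge\delta'\sum_t\mathbb E_{\nu'}p_t,$$
$$\varrho(\nu)\ge\frac{\delta}{\mathrm{KL}(\nu\|\nu')}\log\frac{m}{\varrho(\nu')}.$$

*Proof.* The second inequality is immediate. For the others, assume $\varrho(\nu)<\infty$. Then $p_t\to1$ almost surely under $\nu$, so the upward variation of $p$ is at least $1$. This gives the first inequality.

Let $U$ be an independent uniform variable on $[0,1]$, and define the stopping time $\tau=\inf\{t\ge0:p_{t+1}>U\}$. Then
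$$\mathbb E_\nu\tau\le\sum_t\mathbb E_\nu(1-p_t)\le\frac{\varrho(\nu)}\delta,\qquad \mathbb P_{\nu'}(\tau<\infty)=\mathbb E_{\nu'}\sup_tp_t\le\frac{\varrho(\nu')}m .$$
A change of measure, Jensen's inequality and Wald's identity give
$$\mathbb P_{\nu'}(\tau<\infty)\ge\mathbb E_\nu\prod_{t\le\tau}\frac{\nu'(r_t)}{\nu(r_t)}\ge\exp\big(-\mathrm{KL}(\nu\|\nu')\,\mathbb E_\nu\tau\big).$$
Combining these proves the third inequality. ∎

*Proof of Theorem 2(b).* The arguments for the first two inequalities of Lemma 6 show that every $\varrho_j$ is nonnegative. By (8), it suffices to bound the term of the given layer.

Let $\nu$ and $\nu'$ be the two laws. Put $h=s/\delta\ge2$ and $y=\max\{\varrho(\nu),\varrho(\nu')\}/h$. The $\chi^2$ bound gives $\mathrm{KL}(\nu\|\nu')\le8\delta/h$.

For $t-1\le h/(16\delta)$, Pinsker's inequality gives $\mathbb E_\nu(1-p_t)+\mathbb E_{\nu'}p_t\ge1/2$. The first two inequalities of Lemma 6 then imply $y\ge1/64$. The third implies $m/h\le ye^{8y}\le e^{9y}$. Therefore
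$$\log(2+\lambda/H)\le\log4+9y\lesssim y.$$
Since $H\le3h/2$, we obtain $hy\gtrsim H\log(2+\lambda/H)$. ∎

### 5.8. Proof of Theorem 2(c)

Fix $\nu$ and a layer with $\theta<\bar\mu$. Let $\eta$ attain the maximum defining $D=D_j(\nu)$. Then $\eta>0$ and $0<D<\infty$, and $1+\eta x_1>0$ on the support of $\nu$. As $M\to\infty$, both $\log m$ and $\log\lambda$ equal $\log M+\mathrm O(1)$.

*Upper bound.* For fixed $\epsilon$ and large $M$, inequality (9) applies with this $\eta$. Letting $M\to\infty$ and then $\epsilon\to0$ gives
$$\limsup_M\frac{\mathbb EN}{\log M}\le\frac1D.$$
The $H_j$ do not depend on $M$, so (10) gives $\limsup_M\mathcal R_S^{\text{TWF}}(\infty)/\log M\le C(\nu)$.

*Lower bound.* Let $b=\mathbb E_\nu[x_1/(1+\eta x_1)]$, the derivative of the objective at $\eta$. Then $b\ge0$, and $b=0$ unless $\eta=1/\theta$. The measure
$$r\mapsto\frac{\nu(r)}{1+\eta(r/\kappa-\theta)}$$
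on the support of $\nu$ has total mass $1-\eta b$. Place the missing mass at $r=0$ to obtain a law $\nu_0$. It satisfies
$$\mathbb E_{\nu_0}x_1=b-\theta\eta b=0,\qquad \mathrm{KL}(\nu\|\nu_0)\le D.$$

Fix $\epsilon>0$, and mix $\nu_0$ with a small point mass at $0$. This gives a law $\nu'$ whose normalized mean is below $\theta$ and is not a threshold, with $\mathrm{KL}(\nu\|\nu')\le D+\epsilon$.

The hypothesis on $\mathcal P_M$ gives $\varrho(\nu')=\mathrm O(M^a)$ for every $a>0$. By Lemma 6,
$$\liminf_M\frac{\varrho(\nu)}{\log M}\ge\frac{\delta}{D+\epsilon}.$$
Let $\epsilon\to0$ and sum over layers using (8). This proves the converse. TWF satisfies the hypothesis by part (a), so its limit equals $C(\nu)$. ∎

## 6. Appendix

*Proof of Lemma 1.* Let $\bar g$ be the lower convex envelope, and let $\varphi_j(a)=\min\{1,(a-a_{j-1})^+/d_j\}$. For $a,a'\in[0,1]$,
$$a=\sum_jd_j\varphi_j(a),\qquad \bar g(a)=1-\sum_jw_j\varphi_j(a),\qquad (a-a')^+=\sum_jd_j\big(\varphi_j(a)-\varphi_j(a')\big)^+.$$
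Also, by the definitions of $\theta_j$ and $m_j$,
$$\kappa w_jG_j(T)=\sum_{t\le T}\big[p_t^j(w_jr_t-cd_j)-Md_j(p_t^j-p_{t-1}^j)^+\big].$$

(a) Put $\bar\rho_t=\sum_jd_jp_t^j$. Draw a single uniform variable $U\in[0,1)$ at the start, and host
$$\rho_t=\sum_jd_j\mathbf 1\{U<\varphi_j(\bar\rho_t)\}.$$
This is a vertex, because $\varphi_j$ is nonincreasing in $j$. We have $\mathbb E\rho_t=\bar\rho_t$ and $\mathbb Eg(\rho_t)=\bar g(\bar\rho_t)$. The ratios $w_j/d_j$ decrease in $j$, so filling the layers in order maximizes the total weight for a given total size. Hence $\bar g(\bar\rho_t)\le1-\sum_jw_jp_t^j$. For fixed $U$, the level $\rho_t$ is monotone in $\bar\rho_t$, so
$$\mathbb E(\rho_t-\rho_{t-1})^+=(\bar\rho_t-\bar\rho_{t-1})^+\le\sum_jd_j(p_t^j-p_{t-1}^j)^+.$$
Adding the three costs proves (a).

(b) Take $p_t^j=\mathbb E\,\varphi_j(\rho_t)$, where the expectation is over the policy's internal randomness. The claim follows from the identities above, the inequality $g\ge\bar g$, and Jensen's inequality for the fetch terms.

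(c) The static cost of level $\alpha_i$ is at least
$$R-\kappa\sum_jw_j\varphi_j(\alpha_i)\,(R/\kappa-\theta_jT-m_j),$$
with equality at vertices. The last factor equals $R/\kappa-\theta_j(T+M/c)$, which decreases in $j$. The minimum is therefore attained at the vertex that hosts exactly the layers for which this factor is positive. ∎
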